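# The Finite Model Theory of Bayesian Networks: The Cost of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian network specifications with predicates and first-order quantifiers are known to capture PP; the proof conditions on an exponentially unlikely event. We ask what these specifications can model when the conditioning event must have probability at least $2^{-s(n)}$ on domains of size $n$, and in particular when there is no conditioning. On linearly ordered domains we answer the question for every $s$, up to vanishing changes in $s$ or in the error. The specifications *capture* sampling by uniform $\mathsf{AC}^0$ circuits that ignore blank positions and obey the same bound on conditioning. Hence the Crane Beach conjecture for uniform $\mathsf{AC}^0$, which fails for first-order logic, holds for bounded-error first-order logic with random predicates. The characterization extends to unordered domains if one predicate may have probability $1/n$. With constant probabilities and no order, specifications capture all uniform $\mathsf{AC}^0$ sampling with conditioning once $s(n)\ge n$, up to constant factors in $s$. We also prove lower bounds on $s$ that use no complexity assumptions.

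## 1 Introduction

Relational Bayesian networks describe a population through a fixed template of predicates, probabilities and quantifiers. Cozman and Mauá [2018] asked what such templates can model, and showed that first-order specifications capture PP. They interpreted this as saying that any phenomenon that can be simulated in probabilistic polynomial time can be modeled by a specification.

That theorem uses a conditioning predicate $B$. In the proof, $B$ asserts that a random binary predicate happens to be a linear order [Cozman, 2016], an event of probability $2^{-\Omega(n^2)}$. Someone who runs the network as a generative model will essentially never see it. At the other extreme, zero/one laws show that without conditioning, input or order, specifications with constant probabilities are asymptotically quantifier-free [Fagin, 1976; Cozman and Mauá, 2019; Koponen, 2020]. How much of the expressivity, then, belongs to the network, and how much to the conditioning?

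We call $-\log \mathbb{P}(B)$ the *cost* of a specification (Section 2), and we compare specifications with uniform constant-depth circuits of the same cost (Section 3). A circuit family is *oblivious* if it works wherever the domain is placed among blank positions. Our results are as follows.

- On ordered domains, specifications capture oblivious $\mathsf{AC}^0$ sampling at every cost, including cost zero. The translations change the cost or the error by $O(2^{-n})$ (Section 4).
- On unordered domains the same is true, with $o(1)$ in place of $O(2^{-n})$, if one binary predicate may have probability $1/n$. In both settings we determine, up to $o(1)$, all sequences of probabilities that a query can have without evidence or conditioning (Section 5).
- With constant probabilities and no order, an additional cost of $\varepsilon n+O(1)$ gives all uniform $\mathsf{AC}^0$ sampling, and a linear cost is necessary. A phenomenon simulated in time $O(n^k)$ costs $O(n^k)$, and this bound cannot be improved in general by more than polylogarithmic factors. Cost also controls the arity of the random predicates that are needed (Section 6).

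Intuitively, a specification has neither recursion nor arithmetic, yet its random predicates can build a copy of binary arithmetic and lay the domain along it, in order but with gaps. Removing the gaps is what requires conditioning.

The closest earlier work concerns BPFO, the bounded-error randomized first-order logic of Eickmeyer and Grohe [2011], which is our setting for decisions without conditioning. They separated BPFO from several deterministic logics, and Eickmeyer [2011] proved inexpressibility results for it. We know of no previous exact characterization of BPFO on ordered structures. The use of random predicates to enumerate all relations on a small set goes back to Kaufmann and Shelah [1985] and Compton *et al.* [1987]. Shelah and Spencer [1988] use a related device in sparse random graphs. Our construction combines this idea with a form of padded sorting [Hagerup and Raman, 1992] based on skip lists [Pugh, 1990].

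## 2 Specifications, Phenomena and Costs

### 2.1 Preliminaries

Vocabularies are finite and relational. A domain $\mathcal D$ is finite and nonempty, and $n=|\mathcal D|$. Logarithms are binary, $[N]=\{0,\dots,N-1\}$, and "definable" means definable in first-order logic with equality.

Following Cozman and Mauá [2018], a *relational Bayesian network specification*, or RELBN, is an acyclic graph of predicates. Each root $r$ carries an assessment $\mathbb P(r(\bar x)=1)=\alpha$ with $\alpha$ rational. Each other predicate carries a first-order definition in terms of its parents. Given a domain, the groundings of the roots are independent, and they determine all other groundings. A root is *fair* if $\alpha=1/2$. In a *sparse* RELBN, one binary root may have the assessment $1/n$.

Some roots are *input predicates*, whose values are fixed by the evidence $\mathbf E$ that an input structure provides. The other roots are *random predicates*. We also distinguish some *output predicates*, and a *conditioning predicate* $B$ of arity zero. Evidence on a defined predicate can be expressed by adding an input copy of it and letting $B$ assert that the two agree. After unfolding definitions, a RELBN is a list of first-order formulas in the input and random predicates.

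### 2.2 The Cost of a Specification

A *phenomenon* $K$ assigns to each input structure $\mathfrak A$ a distribution $K(\mathfrak A)$ over interpretations of the output predicates on the same domain, in a way that respects isomorphisms. It is *ordered* if its inputs carry a linear order $<$. A decision problem is a deterministic phenomenon with one output predicate of arity zero.

A specification *models $K$ with cost $s$ and error $\delta$* if, for every input $\mathfrak A$ with $n$ elements,

$$\mathbb P(B\mid \mathbf E)\ge 2^{-s(n)}\quad\text{and}\quad d_{\rm TV}\big(\mathbb P(\text{output}\mid B,\mathbf E),\,K(\mathfrak A)\big)\le\delta(n), \tag{1}$$

where $d_{\rm TV}$ is total variation distance. Cost zero means that there is no conditioning.

Consider, for example, a uniformly random ranking of an unordered population. We can take a fair binary predicate $\mathsf{before}$ and let $B$ say that it is a strict linear order. The error is zero and the cost is $n^2-\log n!$. We will see that the optimal cost is linear, and that a sparse specification needs only cost $o(1)$.

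## 3 A bit of Circuit Complexity

**Samplers.** A *sampler* is a DLOGTIME-uniform family of circuits $C_N$ of constant depth and polynomial size. The circuit $C_N$ reads a set $S\subseteq[N]$, an interpretation of the input predicates on $[N]$, and fair random bits. It returns a flag $B$ and an interpretation of the output predicates on $[N]$.

Equivalently, a sampler is a list of first-order formulas over $([N],<,\mathsf{BIT})$ that mention $S$, the input predicates and fair random predicates [Barrington *et al.*, 1990]. Here $\mathsf{BIT}(x,i)$ says that bit $i$ of $x$ is one. Finitely many sizes can always be treated separately.

A *placement* of $\mathfrak A$ is an injection $\iota:\mathcal D\to[N]$, required to be increasing if the phenomenon is ordered. We give $C_N$ the set $S=\iota(\mathcal D)$ and the image of $\mathfrak A$, and we read the output on $S$.

The sampler *computes* $K$ with cost $s$ and error $\delta$ if (1) holds for every placement with $N=n$. It does so *obliviously* if (1) holds for every placement with any $N\ge n$, the bounds still being $s(n)$ and $\delta(n)$.

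**Known facts.** We use the following.

- **F1.** Over $([N],<,\mathsf{BIT})$, addition and multiplication are definable. So is $\mathsf{BIT}$ on $[N]^e$, identified lexicographically with $[N^e]$, for each fixed $e$ [Immerman, 1999; Schweikardt, 2005].
- **F2.** For each $c$, one formula over $([N],<,\mathsf{BIT},Y)$ defines the number $\min\{|Y|,\lceil\log N\rceil^c\}$, for all large $N$ and all $Y\subseteq[N]$. See Durand *et al.* [2007].
- **F3.** A circuit of size $M$ and fixed depth $d$ has average sensitivity $O(\log^{d-1}M)$ [Boppana, 1997]. Average sensitivity is the expected number of bits of a uniform input whose flipping changes the output.
- **F4.** Such a circuit has correlation at most $2^{-\Omega(m/\log^{d-1}M)}$ with the parity of $m$ bits [Håstad, 2014].

**Two simple lemmas.** Each of our translations works on a definable event $G$. The first lemma accounts for that event.

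**Lemma 1.** *Fix an input. Suppose that a specification or sampler has a definable event $G$ of probability at least $\gamma>0$. Suppose that, given $G$, the pair $(B,\text{output})$ follows a mixture of distributions that each satisfy (1). Then replacing $B$ by $B\wedge G$ gives cost $s+\log(1/\gamma)$ and error $\delta$. If $s=0$, replacing $B$ by "true" gives cost zero and error $\delta+1-\gamma$.*

*Proof.* We have $\mathbb P(B\wedge G)\ge\gamma2^{-s}$. Given $B\wedge G$, the output follows a mixture of distributions within $\delta$ of $K(\mathfrak A)$, and such a mixture is itself within $\delta$. If $s=0$, then $B$ holds surely on $G$, and ignoring $G$ changes the output distribution by at most $1-\gamma$. ∎

**Lemma 2.** *If a RELBN, possibly sparse, models $K$ with cost $s$ and error $\delta$, then a sampler computes $K$ obliviously with cost $s+2^{1-n}$ and error $\delta$. If $s=0$, another does so with cost zero and error $\delta+2^{-n}$.*

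*Proof.* We generate each grounding of a random predicate over $S$ by rejection, using $cN^2$ independent draws.

For an assessment $a/b$, draw numbers of $\lceil\log b\rceil$ bits, take the first one below $b$, and test whether it is below $a$. For the assessment $1/n$, draw numbers of $\lceil\log N\rceil$ bits, take the first one in $S$, and test whether it is $\min S$.

Each draw is usable with probability at least $1/(2N)$, and there are polynomially many groundings. So, for a large constant $c$, the event $G$ that every grounding has a usable draw has probability at least $1-2^{-N}$. Given $G$, the groundings are independent and have exactly the right probabilities. Evaluate the definitions with quantifiers restricted to $S$, and apply Lemma 1, noting that $-\log(1-2^{-n})\le2^{1-n}$. ∎

## 4 Ordered Specifications Capture Oblivious AC⁰

Our main result is the converse of Lemma 2.

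**Theorem 1.** *Let $K$ be an ordered phenomenon. If a sampler computes $K$ obliviously with cost $s$ and error $\delta$, then a RELBN with fair random predicates models $K$ with cost $s+2^{1-n}$ and error $\delta$. If $s=0$, another such RELBN models $K$ with cost zero and error $\delta+2^{-n}$.*

To prove it, the specification must construct the arithmetic on which the sampler runs. A *ruler* for $(\mathcal D,<)$ consists of a set $W\subseteq\mathcal D^{e}$, two relations that make $W$ isomorphic to $([N],<,\mathsf{BIT})$ for some $N$, and a strictly increasing map $\iota:\mathcal D\to W$.

**Lemma 3.** *There are first-order formulas, in $<$ and fair random predicates, that define a ruler with $e=28$ with probability at least $1-2^{-n}$, for every $n$. The event $G$ that they define a ruler is definable.*

*Proof.* Being a ruler is a first-order property. Indeed, on a finite linear order, $\mathsf{BIT}$ is the only relation in which the least element has no bits, and in which passing to a successor flips bit $i$ exactly when all lower bits are one.

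It suffices to give formulas *with parameters* such that, for large $n$, with probability at least $1/2$ some values of the parameters yield a ruler. For we can then add an argument to each random predicate, obtaining $n$ independent trials, and select the lexicographically first trial and parameters that yield a ruler. For each of the finitely many small $n$, the order names every element, and we define a ruler outright.

So let $n$ be large. We use four fair predicates. Each of the following steps fails with probability $o(1)$.

*Step 1: arithmetic on a very small set.* Let $m=\lceil\sqrt{\log n}\rceil$. A parameter marks off the first $m$ elements of $\mathcal D$. For each $\bar p\in\mathcal D^3$, the relation $R_1(\bar p,\cdot,\cdot)$ agrees with $\mathsf{BIT}$ on these elements with probability $2^{-m^2}\ge n^{-2}$. These events are independent, so some $\bar p$ works, except with probability at most $\exp(-n)$. Take it as a parameter. By F1 we obtain a set $P$ of triples that is a definable copy of $([m^3],<,\mathsf{BIT})$.

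*Step 2: arithmetic on a large set.* Let $L=\lceil3\log n\rceil$. Since $L<m^3$, a parameter can name $L$ in $P$. For $u\in\mathcal D^4$ put

$$\mathrm{val}(u)=\sum_{i\in P,\ i<L}2^i\,R_2(u,i).$$

Each number below $2^L$ is missed with probability $(1-2^{-L})^{n^4}\le\exp(-n/2)$, so we may assume that none is missed. Let $V$ consist of the lexicographically first tuple with each value. Values are compared at their highest differing bit. Bit number $\mathrm{val}(v)$ of $\mathrm{val}(u)$ is one exactly when

$$\exists i<L\ \Big(R_2(u,i)\wedge\forall j<L\ \big(R_2(v,j)\Leftrightarrow\mathsf{BIT}(i,j)\big)\Big),$$

with $i,j$ ranging over $P$. Thus $V$ is a definable copy of $([2^L],<,\mathsf{BIT})$.

*Step 3: counting in the domain.* Send $x\in\mathcal D$ to the element of $V$ whose bits are $R_3(x,i)$ for $i<L$. This map is injective except with probability at most $n^22^{-L}\le1/n$. It does not preserve order, but it carries definable subsets of $\mathcal D$ to definable subsets of $V$ of the same size. By F2 we can therefore count any definable subset of $\mathcal D$ up to $L^4$, obtaining the answer in $V$.

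*Step 4: an increasing map.* Let $b=\lceil\log L\rceil$ and $J=\lceil2L/b\rceil$. The *height* $h(x)$ is the largest $j\le J$ such that $R_4(x,i)$ is false for all $i\in V$ below $jb$. All heights are below $J$, except with probability at most $n2^{-2L}$. For $j<J$ define

$$d_j(x)=\big|\{y\le x:\ h(y)=j,\ \text{and no } z \text{ with } y<z\le x \text{ has } h(z)>j\}\big|.$$

These numbers are small. If $d_j(x)\ge2^{3b}$, then the last $2^{3b}$ elements up to $x$ of height at least $j$ all have height exactly $j$. Given the set of elements of height at least $j$, each of them has greater height independently with probability $2^{-b}$. Hence

$$\mathbb P\big(d_j(x)\ge2^{3b}\big)\le(1-2^{-b})^{2^{3b}}\le\exp(-L^2).$$

There are $nJ$ pairs $(x,j)$, so we may assume that every $d_j(x)$ is below $2^{3b}$. As $2^{3b}\le L^4$, Step 3 defines $d_j(x)$ from $x$ and $j$. Use these numbers as digits:

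$$\iota(x)=\sum_{j<J}d_j(x)\,2^{3bj}.$$

This number has at most $3bJ\le7L$ bits, each of them definable. So $\iota$ is a definable map into $W=V^7\subseteq\mathcal D^{28}$, which carries $\mathsf{BIT}$ by F1.

Finally, let $x<x'$, and let $j$ be the greatest height in the interval $(x,x']$. For $i>j$ that interval contains no element of height at least $i$, so $d_i(x)=d_i(x')$. Every element counted by $d_j(x)$ is counted by $d_j(x')$, and so is at least one element of the interval. Thus the highest differing digit is larger for $x'$, and $\iota(x)<\iota(x')$. ∎

*Proof of Theorem 1.* Construct the ruler. Evaluate the formulas of the sampler on $W$, with $S=\iota(\mathcal D)$ and with the input carried along $\iota$. Take the random bits from fresh fair predicates on tuples from $W$, and carry the output back to $\mathcal D$.

Fix any values of the predicates of Lemma 3 that satisfy $G$. The pair $(B,\text{output})$ then has exactly the distribution that the sampler produces on the placement $\iota$, and this distribution satisfies (1). Lemma 1 applies with $\gamma=1-2^{-n}$. ∎

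A class of structures is in BPFO if a first-order sentence with fair random predicates decides it with bounded error. For decisions, a constant number of repetitions absorbs the term $2^{-n}$, and small inputs can be decided outright. So Lemma 2 and Theorem 1 give:

**Corollary 1.** *A class of ordered structures is definable in BPFO if and only if a sampler decides it obliviously, without conditioning and with bounded error.*

A letter is *neutral* for a language if inserting or deleting it never affects membership. The Crane Beach conjecture proposed that every $\mathsf{AC}^0$ language with a neutral letter is first-order definable with $<$ as the only numerical predicate. It is false even for uniform $\mathsf{AC}^0$ [Barrington *et al.*, 2005]. But a circuit for such a language becomes oblivious if we write the neutral letter in the blank positions. Hence:

**Corollary 2.** *A language with a neutral letter is in bounded-error uniform $\mathsf{AC}^0$ if and only if it is definable in BPFO with $<$ as the only numerical predicate.*

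## 5 Moving to Unordered Domains

### 5.1 One Sparse Assessment

An assessment of $1/n$ on a binary predicate says that each individual has, on average, one acquaintance. This is enough to dispense with the order.

**Theorem 2.** *Let $K$ be an unordered phenomenon. If a sampler computes $K$ obliviously with cost $s$ and error $\delta$, then a sparse RELBN models $K$ with cost $s+o(1)$ and error $\delta$. If $s=0$, another models $K$ with cost zero and error $\delta+o(1)$.*

The converse is again Lemma 2.

*Proof.* We define, without parameters, a relation $\prec$ that is a linear order with probability $1-o(1)$. Let $F$ have assessment $1/n$, write $F_x=\{a:F(x,a)\}$, and put $\lambda=\sqrt{\log n}$. All other predicates are fair. Each assertion below holds with probability $1-o(1)$.

Call $(x,p)$ a *candidate* if $R(p,\cdot,\cdot)$ is a strict linear order on $F_x$. Its *size* is $|F_x|$. Given $|F_x|=\ell$, a pair is a candidate with probability $\ell!\,2^{-\ell^2}$.

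*Some candidate has size at least $\lambda/2$.* Let $\ell=\lceil\lambda/2\rceil$. The sets $F_x$ are independent, and each has size $\ell$ with probability at least $\ell^{-\ell}/4=n^{-o(1)}$. So some $F_x$ has that size. Each $p$ then orders it independently, with probability at least $2^{-\ell^2}\ge n^{-1/3}$.

*Every candidate has size below $2\lambda$.* For $\ell\ge2\lambda$ and large $n$ we have $\ell!\,2^{-\ell^2}\le2^{-3\ell^2/4}\le n^{-3}$, and there are only $n^2$ pairs.

*Candidates can be compared.* The *alignment* of candidates $(x,p)$ and $(x',p')$ is the set of pairs in $F_x\times F_{x'}$ that have equal ranks in the two orders. It has a first-order description: it is an order-preserving bijection between initial segments, at least one of which is the whole set.

For each $\bar q\in\mathcal D^5$, the restriction of $M(\bar q,\cdot,\cdot)$ to $F_x\times F_{x'}$ equals the alignment with probability at least $2^{-4\lambda^2}=n^{-4}$. So every pair of candidates has such a $\bar q$, except with probability at most $n^4\exp(-n)$. Alignments are therefore definable, and so is comparison of sizes.

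*There is a definable winner.* Give each candidate of maximum size the string of bits $T(x,p,a,b,c)$, with $(a,b,c)\in F_x^3$ taken in lexicographic order. These strings are independent and have length at least $\lambda^3/8$. They are distinct except with probability at most $n^42^{-\lambda^3/8}$. Alignments let us compare them lexicographically, so the candidate $(x^*,p^*)$ with the largest string is definable.

Now give each $y\in\mathcal D$ the string $T'(y,\cdot,\cdot,\cdot)$ on $F_{x^*}^3$. These strings are distinct by the same estimate. Let $\prec$ compare them lexicographically.

For the finitely many small $n$, let $\prec$ be a fresh fair predicate instead. The event that $\prec$ is a linear order then has positive probability for every $n$, and this probability tends to one. On that event, run the construction of Theorem 1 with $\prec$ in place of $<$, and apply Lemma 1. ∎

### 5.2 What Replaces the Zero/One Law

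On ordered domains, probabilities of sentences need not converge [Compton *et al.*, 1987], but they change slowly with $n$ [Shelah, 1996; Boppana and Spencer, 1997]. We can now show that slow change is the only restriction beyond the computational one. Call $p:\mathbb N\to[0,1]$ *smooth* if, for some $c$,

$$\max\{|p(m)-p(n)|:\ |m-n|\le n/\log^cn\}\longrightarrow0.$$

**Theorem 3.** *The following are equivalent.*

1. *In some RELBN with no conditioning, whose only input is a linear order, a predicate of arity zero has probability $p(n)+o(1)$.*
2. *The same holds for some sparse RELBN with no conditioning and no input.*
3. *The sequence $p$ is smooth, and some uniform $\mathsf{AC}^0$ family $C_n$ accepts fair random bits with probability $p(n)+o(1)$.*

The necessity of smoothness follows the idea of Boppana and Spencer [1997]. Sufficiency is the new part.

*Proof.* By Lemma 2 and Theorems 1 and 2, each of the first two statements is equivalent to the following:

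$(*)$ Some sampler without conditioning accepts $S\subseteq[N]$ with probability $p(|S|)+o(1)$, where the error vanishes as $|S|\to\infty$, uniformly in $S$ and $N$.

Assume $(*)$. Taking $S=[n]$ gives the family $C_n$. For smoothness, let $m=n+\Delta$ with $1\le\Delta\le n/2$, and put $t=\lfloor n/(2\Delta)\rfloor$. Divide $[n+t\Delta]$ into $n-t\Delta$ positions that are always in $S$, and $2t$ blocks of $\Delta$ positions. For $z\in\{0,1\}^{2t}$, put block $i$ in $S$ when $z_i=1$. Strings of weight $t$ give $|S|=n$, and strings of weight $t+1$ give $|S|=m$.

For fixed random bits, the sampler is a circuit in $z$ of size $n^{O(1)}$ and some fixed depth $d$. A uniform $z$ has weight $t$ with probability at least $1/(2\sqrt t)$, and it then has $t$ neighbors of weight $t+1$. Averaging F3 over the random bits gives

$$\tfrac12\sqrt t\,\big(|p(m)-p(n)|-o(1)\big)\le O(\log^{d-1}n).$$

Thus $|p(m)-p(n)|\to0$ uniformly for $\Delta\le2n/\log^{2d}n$. Exchanging $m$ and $n$ where needed, $p$ is smooth with $c=2d$.

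Conversely, assume the third statement, with $c$ a positive integer. The sampler first estimates $n=|S|$. Let $L=\lceil\log N\rceil$ and $H=L^{2c+2}$. Give each element of $S$ a random string of $L$ bits, and let $S_j$ contain the elements whose first $j$ bits are zero. Using F2, find the least $j$ with $|S_j|\le H$, and put $m=2^j|S_j|$. Reject if there is no such $j$, or if $m$ is not between $1$ and $2N$.

If $n\le H$, then $m=n$. Otherwise let $j_0\le L$ be least with $n2^{-j_0}\le H/2$. For every $j\le j_0$, the mean $n2^{-j}$ of $|S_j|$ is at least $H/4$. By the Chernoff bound, all these sizes are within a factor $1\pm L^{-c}$ of their means, except with probability at most $2(L+1)\exp(-L^2/12)$. In that case the chosen $j$ is at most $j_0$, and $|m-n|\le n/L^c\le n/\log^cn$.

Now evaluate the formula for $C_m$ on the first $m$ elements of $[N]^2$, with fresh random bits. By smoothness, the acceptance probability is $p(n)+o(1)$. ∎

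## 6 Paying for Conditioning

We return to constant assessments. A moderate cost removes the need for obliviousness, and a linear cost also removes the need for an order.

**Theorem 4.** *Suppose that a sampler computes $K$, not necessarily obliviously, with cost $s$ and error $\delta$.*

1. *If $K$ is ordered, then for every $c$ some RELBN models $K$ with cost $s+O(n/\log^cn)$ and error $\delta$.*
2. *If $K$ is unordered, then for every $\varepsilon>0$ some RELBN models $K$ with cost $s+\varepsilon n+O(1)$ and error $\delta$.*

*Consequently, when $s(n)\ge n$, RELBNs of cost $O(s)$ and samplers of cost $O(s)$ describe the same phenomena with the same errors.*

*Proof.* (1) We define the rank of every element. Small domains are handled outright. For large $n$, construct a ruler, and let $L=\lceil\log N\rceil=\Theta(\log n)$. We may take $c$ to be a positive integer. Choose $t$ with $L^{c+1}\le2^t<2L^{c+1}$.

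Using fresh bits, make each element a *checkpoint* with probability $2^{-t}$, and let each checkpoint $y$ guess an $L$-bit number $g(y)$. Put $\rho(x)=g(y)+|(y,x]|$, where $y$ is the last checkpoint up to $x$. If there is no such checkpoint, let $\rho(x)$ be the number of predecessors of $x$. The counts are taken through $\iota$ using F2, and are left undefined if they exceed $L^{c+3}$.

Let $G'$ say that $\rho$ is a total function into $W$ that starts at zero and increases by one at each successor. With probability at least $1/2$, there are at most $3n/L^{c+1}$ checkpoints, and every $L^{c+3}$ consecutive elements contain one. This follows from Markov's inequality and the union bound $n\exp(-L^2/2)$. In that case $G'$ holds whenever every checkpoint guesses its own rank. So, for any ruler,

$$\mathbb P(G')\ge\tfrac12\,2^{-3n/L^c}.$$

On $G'$, the map $\rho$ carries $\mathsf{BIT}$ back to $\mathcal D$. Evaluate the sampler there with fresh bits, and apply Lemma 1.

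(2) Take a unary root $U$ with rational assessment $\alpha>0$ such that $-\log(1-\alpha)<\varepsilon/2$, and take fair binary roots $R$ and $T$. Let $G_0$ say that $R$ linearly orders $U$, and that the sets $\{a\in U:T(y,a)\}$, for $y\in\mathcal D$, are pairwise distinct. On $G_0$, lexicographic comparison of these sets orders $\mathcal D$.

The event $G_0$ is possible for every $n$. For large $n$, considering a single value of $U$ of size $u=\lceil2\log n\rceil$ gives

$$\mathbb P(G_0)\ge\tfrac12\,\alpha^u(1-\alpha)^n2^{-u^2}\ge2^{-\varepsilon n/2-O(\log^2n)}.$$

Now use the construction of part 1 with this order and $c=1$, and apply Lemma 1. The final assertion follows with Lemma 2. ∎

This gives a price for the polynomial-time phenomena considered by Cozman and Mauá. The encoding of computations below follows the idea of Lynch [1982].

**Corollary 3.** *Let $k\ge1$. Suppose that the inputs of $K$ have arity at most $k$, and that a multitape Turing machine with fair coins samples $K$, always halting within $O(n^k)$ steps. Then a RELBN models $K$ with error zero and cost $O(n^k)$.*

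*Proof.* Pad all runs to exactly $t=an^k$ steps, for a constant $a$, with a coin tossed at each step. A sampler guesses the $t$ transitions, including the coins, and the head positions at every $\lceil\log n\rceil$-th step. This takes $O(t)$ bits. By F2, all other head positions are definable.

The flag checks that the states and recorded positions are consistent. It also checks that each symbol read is the last one written in its cell, or the initial symbol if none was written. Each of the $2^t$ runs has exactly one accepted guess. So, given the flag, the final output tape has the right distribution. Apply Theorem 4. ∎

**Lower bounds.** Through Lemma 2, known circuit bounds show that Corollary 3 and the first part of Theorem 4 are tight up to polylogarithmic factors. The usual proof of the zero/one law shows that the linear term in the second part is needed.

**Theorem 5.**

1. *If a RELBN decides the parity of the number of true groundings of a $k$-ary input predicate, with cost $s$ and error $\delta<1/2$, then $s+\log\frac1{1-2\delta}=\Omega(n^k/\log^dn)$ for some $d$.*
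2. *If a RELBN decides the parity of the size of an ordered domain, with nondecreasing cost $s$ and error $1/3$, then $s=\Omega(n/\log^dn)$ for some $d$.*
3. *If a RELBN with constant assessments and no input outputs a linear order with probability at least $1/2$ given $B$, for all large $n$, then its cost is $\Omega(n)$.*

*Proof.* (1) Take the sampler of Lemma 2, with output bit $A$. Write the input as $z\in\{0,1\}^m$, where $m=n^k$. For every $z$, the expectation over the random bits satisfies

$$(-1)^{|z|}\,\mathbb E\big[\mathbf 1_{B\wedge\neg A}-\mathbf 1_{B\wedge A}\big]\ge2^{-s-1}(1-2\delta).$$

Average over $z$, and fix the random bits so as to preserve the inequality. One of the circuits $B\wedge\neg A$ and $B\wedge A$ then has correlation $\Omega(2^{-s}(1-2\delta))$ with parity. Apply F4.

(2) Argue in the same way, giving the oblivious sampler the set $S=\{0\}\cup\{i:z_i=1\}\subseteq[m+1]$.

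(3) Replace roots with assessment 0 or 1 by truth values. Finitely many extension axioms make the output formula equivalent to a quantifier-free one, and they fail with probability $2^{-\Omega(n)}$ [Fagin, 1976].

Among $\lfloor n/2\rfloor$ disjoint pairs $\{a,b\}$, except with probability $2^{-\Omega(n)}$, there is one for which exchanging $a$ and $b$ preserves all root atoms with arguments in $\{a,b\}$. A quantifier-free formula cannot order that pair. So the output is a linear order with probability $2^{-\Omega(n)}$, and $\mathbb P(B)$ is at most twice that. ∎

**Cost and arity.** If all random predicates have arity at most $k$, there are $O(n^k)$ random groundings, so every possible event has probability $2^{-O(n^k)}$. The converse holds up to one unit of arity.

**Theorem 6.** *Let $k\ge1$, and let the outputs of $K$ have arity at most $k$. If a RELBN models $K$ with cost $O(n^k)$ and error $\delta$, then a RELBN whose random predicates have arity at most $k+1$ models $K$ with cost $O(n^{k+1})$ and error $\delta+O(2^{-n})$.*

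We obtain limited independence from an expander, as in Siegel [2004], and use three further results.

- Every $(\log M)^{O(d)}\log(1/\eta)$-wise independent distribution of fair bits fools circuits of size $M$ and depth $d$ to within $\eta$ [Harsha and Srinivasan, 2019].
- Let $q$ be prime and $16\le h\le\ell\le q$. Join each polynomial $f$ over $\mathbb F_q$ of degree below $\ell$ to the $q$ points $(y,f(y),f'(y),\dots,f^{(h-2)}(y))\in\mathbb F_q^h$. Then any $v$ polynomials have at least $v\big(q-\frac{\ell h}2(qv)^{1/h}\big)$ neighbors [Kalev and Ta-Shma, 2022].
- A relation among numbers of $O(\log n)$ bits that is decidable in space $O(\log\log n)$ is definable over $([n],<,\mathsf{BIT})$ [Nepomnjaščiĭ, 1970].

*Proof.* Take the sampler of Lemma 2. Condition on fair binary predicates being a linear order, unless one is given, and its $\mathsf{BIT}$ relation. We can then evaluate the sampler on $\mathcal D$. It remains to generate its $n^{O(1)}$ random bits from one $(k+1)$-ary predicate. We may assume that $n$ is large, letting $B$ be true otherwise.

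There are $2^{O(n^k)}$ possible outputs $o$. Each event "$B$ holds and the output is $o$" is computed by a circuit of constant depth and polynomial size. Preserving all their probabilities to within $\eta=2^{-Cn^k}$, for a large constant $C$, keeps $B$ possible and changes the conditional output distribution by at most $2^{-n}$. So $t$-wise independent bits suffice, with $t=n^k\log^{O(1)}n$.

Let $\ell=\lfloor\log n\rfloor$, and let $q$ be the least prime above $\ell^{8k+8}$. Put $w=\lceil\log q\rceil$ and $h=\lfloor(k+1)\ell/w\rfloor$. A point of $\mathbb F_q^h$ is written with at most $(k+1)\ell$ bits, so it indexes a grounding of a fair $(k+1)$-ary predicate.

Cut the index of each required random bit into blocks of $w-1$ bits, and read the blocks as the coefficients of a polynomial of degree below $\ell$. Define that random bit to be the parity of the groundings at the $q$ neighbors of the polynomial. Neighbors are computable in space $O(\log\log n)$, so this parity is definable by F2.

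We have $(qt)^{1/h}=q^{k/(k+1)+o(1)}$ and $\ell h\le q^{1/(4k+4)}$. Hence any $v$ polynomials, with $1\le v\le t$, have more than $vq/2$ neighbors. Some neighbor is therefore adjacent to exactly one of them, and the sum of their parities is a nonzero linear form. It follows that any $t$ of the generated bits are linearly independent, and thus independent and fair. ∎

## 7 Conclusion: What Does Conditioning Buy?

With an order, or with one sparse assessment, first-order specifications run forward have the power of uniform constant-depth circuits that ignore blank positions. At linear cost, specifications with constant assessments reach all uniform constant-depth sampling, even without an order. At cost $O(n^k)$ they model every phenomenon sampled in time $O(n^k)$, and as $k$ grows we arrive at the polynomial-time phenomena that motivated Cozman and Mauá. The translations run in both directions, so circuit constructions yield models, and circuit lower bounds yield limits on modeling.

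Two questions remain open. We have not characterized specifications with constant assessments and sublinear cost on arbitrary unordered inputs. Also, our lower bounds never exceed the length of the input, and we do not know whether some fixed polynomial cost suffices for every polynomial-time phenomenon on graphs. By Theorem 6, for vanishing error, this is equivalent to asking whether some fixed arity of random predicates suffices.
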